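# Convergent Koopman Mode Expansions for the Navier–Stokes Equations on Spheres with Diophantine Drag

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the incompressible Navier–Stokes equations on the round sphere $S^d$, $d\ge2$, with unit viscosity, linear drag $r>0$ and no external force. If $r$ is Diophantine, and hence for almost every $r$, every solution tending to rest equals the absolutely convergent sum of its Koopman mode (Foias–Saut) expansion at all sufficiently large times. The principal Koopman eigenfunctions then give a bijection between germs at $t=\infty$ of decaying solutions and germs of solutions of the linearized equations. Nonresonance alone does not suffice: for $d=2$ and Baire generic $r$, the expansion of a Baire generic solution diverges at every time.

## 1. Introduction

A linear evolution equation is solved by superposing modes. Koopman operator theory asks when the same can be done for a nonlinear one. A *Koopman eigenfunction* of a semiflow $\Phi$ is an observable $\varphi\not\equiv0$ with $\varphi\circ\Phi^t=e^{\kappa t}\varphi$. A *Koopman mode expansion* writes the state as a sum of eigenfunctions multiplied by fixed vectors.

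Near a hyperbolic sink of an analytic ordinary differential equation with diagonalizable, nonresonant linear part, such an expansion converges by Poincaré's linearization theorem. Under the same spectral hypothesis, Kvalheim and Revzen (2021) classified the smooth eigenfunctions on the whole basin. Kvalheim, Hong and Revzen (2020) asked how often this hypothesis holds. They showed that among stable matrices it holds on a set that is open, dense and of full measure, and they raised the question of a measure-theoretic meaning of "typical" for the vector fields themselves.

Much of the interest in Koopman modes comes from fluid mechanics (Rowley et al., 2009), where the state space is infinite dimensional. For decaying Navier–Stokes flows, Foias and Saut (1987) constructed the expansion as an *asymptotic* series; see the survey by Foias, Hoang and Saut (2018). Foias, Hoang, Olson and Ziane (2006) gave conditional criteria for its convergence. Nakao and Mezić (2020) derived mode expansions for partial differential equations by assuming a conjugacy to the linearization, which the Cole–Hopf transformation supplies for the Burgers equation (Page and Kerswell, 2018).

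There are Siegel-type theorems for some evolution equations (Zehnder, 1977; Nikolenko, 1986). For Navier–Stokes, Buza (2024) constructed individual eigenfunctions, and Liu, Lu and Shi (2026) proved a Hartman–Grobman theorem on $\mathbb T^3$. We know of no earlier Navier–Stokes system for which the expansion was shown to converge on an open set of initial data.

The contribution of this paper is such a system in every dimension $d\geq 2$. On $S^d$ with Diophantine drag, the expansion converges at large times throughout the basin of the rest state (Theorem 6). On $S^2$ with Baire generic drag it diverges for generic data, although there are no resonances (Theorem 7). The topological and measure-theoretic meanings of "typical" thus give opposite answers. We do not treat rational drag (including zero drag), other domains, or nonzero steady states.

The difficulty is that advection loses exactly as much as the spectral gaps of the sphere gain. We overcome this by a cancellation of Egorov type, proved for a non-unitary evolution (Lemma 4). The averaging that precedes it follows Weinstein (1977) and the reducibility theory of Schrödinger operators on spheres (Feola and Grébert, 2021). Counting small divisors along chains goes back to Siegel (1942), and the category argument for divergence to Cremer (1928).

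Section 2 contains the preliminary lemmas and the two theorems. Section 3 gives their consequences for Koopman eigenfunctions. Appendix A collects the facts about spherical harmonics that we use.

## 2. Main results

### 2.1 The equations and their asymptotic expansion

We regard vector fields on $S^d\subset\mathbb R^{d+1}$ as elements of $L^2=L^2(S^d;\mathbb C^{d+1})$. Both the norm of $L^2$ and the operator norm on it are written $\|\cdot\|_2$. Let $\Pi_l$ project each component onto the spherical harmonics of degree $l$. A function $f(l)$ also denotes the operator $\sum_l f(l)\Pi_l$.

The orthogonal projection $\mathbb P$ onto tangent divergence-free fields commutes with $\Pi_l$. Put $E_l=\mathbb P\Pi_lL^2$, so that $E_0=0$. The viscous operator $-2\operatorname{div}\operatorname{Def}$ acts on $E_l$ as $(l-1)(l+d)$. The Navier–Stokes equations with drag $r>0$ are therefore
$$
\mathcal Lu:=\partial_tu+Au=B(u,u),\qquad B(f,g)=-\mathbb P(f\cdot\nabla g),\tag{1}
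$$
where
$$A=\sum_l\lambda_l\Pi_l,\qquad \lambda_l=(l-1)(l+d)+r .$$
Using the Hodge or Bochner Laplacian instead adds an integer to $r$. Below, "eigenvalue" means $\lambda_l$ with $l\ge1$, and constants $C$ depend only on $d$ and $r$.

Let $H$ be the space of real tangent divergence-free fields of class $H^{d+1}$. Equation (1) defines a local semiflow $\Phi^t$ on $H$, analytic in the data and jointly continuous in the data and $r$ (Henry, 1981, Ch. 3). Let $Q\subset H$ be the basin of $0$. By the classical regularity theory, $Q=H$ if $d=2$, and every Leray–Hopf solution eventually enters $Q$ if $d=3$.

Let $\Sigma$ be the additive semigroup generated by the eigenvalues, and let $\Sigma_0=\Sigma\cup\{0\}$. It has $O(\Lambda^2)$ elements below $\Lambda$. If $r$ is irrational, each $\mu\in\Sigma$ is uniquely $n+mr$ with integers $n\ge0$ and $m\ge1$. We call $m$ the *order* of $\mu$. The eigenvalues are exactly the elements of order one, so there are no resonances. We call $r$ *Diophantine* if there are $\gamma,\tau>0$ with $|mr-n|\ge\gamma m^{-\tau}$ for all integers $n$ and $m\ge1$.

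**Definition 1.** Let $r$ be irrational and let $\xi=(\xi_l)_{l\ge1}$ with $\xi_l\in E_l$. The *formal solution* with data $\xi$ is $\sum_{\mu\in\Sigma}U_\mu(\xi)e^{-\mu t}$, where $U_{\lambda_l}=\xi_l$ and
$$
(A-\mu)U_\mu=\sum_{\mu'+\mu''=\mu}B(U_{\mu'},U_{\mu''}),\qquad \mathbb PU_\mu=U_\mu.\tag{2}
$$

Each $U_\mu$ is a homogeneous polynomial in finitely many $\xi_l$, of degree equal to the order of $\mu$. It takes values in a finite sum of the $E_l$.

Let $\sigma=\sigma(d)\ge2$ be the constant of Lemma 3 below. Define subspaces $X,Y$ of $\mathbb PL^2$ by the norms
$$
\|f\|_X=\sum_l l^d\sigma^l\|\Pi_lf\|_2,\qquad \|f\|_Y=\sum_l l^{d-1}\sigma^l\|\Pi_lf\|_2 .
$$
Let $X_*$ be defined like $X$ with $1$ in place of $\sigma$. Then $H$ embeds continuously in $X_*$. For functions of $t\ge0$, define $\mathcal X_\Lambda$ and $\mathcal Y_\Lambda$ by replacing $\|\Pi_lf\|_2$ with $\sup_te^{\Lambda t}\|\Pi_lf(t)\|_2$. By (A.4), the maps
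$$
B:X\times X\to Y,\qquad B:\mathcal X_\Lambda\times\mathcal X_{\Lambda'}\to\mathcal Y_{\Lambda+\Lambda'}\tag{3}
$$
are bounded, uniformly in $\Lambda,\Lambda'$.

Suppose that $\mathcal Lw=F\in\mathcal Y_\Lambda$, that $w(0)\in X$, and that $\Lambda$ is not an eigenvalue. Integrate the $l$-th component from $0$ if $\lambda_l>\Lambda$, and from $\infty$ otherwise. This gives
$$
\Big\|w-\sum_{\lambda_l<\Lambda}a_le^{-\lambda_lt}\Big\|_{\mathcal X_\Lambda}\le\|w(0)\|_X+\sup_l\frac{l}{|\lambda_l-\Lambda|}\,\|F\|_{\mathcal Y_\Lambda},\tag{4}
$$
where $a_l=\Pi_lw(0)+\int_0^\infty e^{\lambda_lt}\Pi_lF\,dt$. The supremum is at most $1$ when $\Lambda$ is one of the midpoints
$$\Lambda_K:=\tfrac12(\lambda_K+\lambda_{K+1})=K^2+O(K).$$

**Lemma 2.** *There are an open ball $\mathcal D\subset X_*$ about $0$ and a number $\theta>0$, both locally uniform in $r>0$, with the following properties.*

*(a) Each $u_0\in\mathcal D$ gives a global solution $u$ with*
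$$\sum_l l^d\sup_te^{\theta lt}\|\Pi_lu(t)\|_2\le2\|u_0\|_{X_*}.$$

*(b) If $r$ is irrational, there are bounded holomorphic maps $\psi_l:\mathcal D\to E_l$ with $D\psi_l(0)=\Pi_l$ such that, for $\psi=(\psi_l)$ and every $\Lambda$, the function*
$$u(t)-\sum_{\mu<\Lambda}U_\mu(\psi(u_0))e^{-\mu t}$$
*belongs to $\mathcal X_\Lambda$ once the time origin is moved to $t_*=\theta^{-1}\log\sigma$.*

*Proof.* Choose $\theta$ with $\lambda_l\ge2\theta l$ for all $l\geq1$. In the norm of (a), the Duhamel integral gains the factor $(\lambda_l-\theta l)^{-1}\le(\theta l)^{-1}$. Together with (A.4), this makes the Picard iteration converge for small data, and the limit is holomorphic in $u_0$. The limit has bounded gradient, so energy uniqueness identifies it with $\Phi^tu_0$ when $u_0\in H$. This proves (a).

With the origin at $t_*$ we have $u\in\mathcal X_\theta$. Suppose $u-v\in\mathcal X_\Lambda$, where $\Lambda\ge\theta$ and $v=\sum_{\mu<\Lambda}U_\mu e^{-\mu t}$ satisfies (2) for $\mu<\Lambda$. By (3), $B(u,u)-B(v,v)\in\mathcal Y_{\Lambda+\theta}$.

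Choose $\Lambda'\in(\Lambda+\theta/2,\Lambda+\theta)\setminus\Sigma$. The exponents of $B(v,v)$ have order at least two, so (2) can be solved for those below $\Lambda'$. Subtract the resulting terms from $u$ and apply (4). This extends the expansion to $\Lambda'$.

Every step is bounded and holomorphic in $u_0$, and the coefficients of an asymptotic expansion are unique. Differentiating the expansion at $u_0=0$ gives $D\psi_l(0)=\Pi_l$. $\square$

Uniqueness of the coefficients also gives $\psi_l\circ\Phi^t=e^{-\lambda_lt}\psi_l$. This identity extends $\psi_l$ analytically to the open set $Q$. The coordinates of the $\psi_l$ are the *principal eigenfunctions*, and $\sum_\mu U_\mu(\psi(u_0))e^{-\mu t}$ is the *Koopman mode expansion* of $\Phi^tu_0$.

### 2.2 Two operator algebras

Multiplication by $x_i$ splits as $x_i^++x_i^-$, where $x_i^\pm$ changes the degree by $\pm1$. We call the $x_i^\pm$ *letters*. A product $\omega$ of letters is a *word*. It has a length $|\omega|$ and a *shift* $s$, its net change of degree, and it satisfies $\omega f(l)=f(l-s)\omega$. Put $N=2l+d-1$. By (A.2), the commutator of two letters is $N^{-1}$ times a fixed combination of words of length at most two.

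Consider operators on $L^2$ of the form $M=\sum_\omega f_\omega(l)\,\omega$, with coefficients $f_\omega$ defined on $\mathbb Z$. For an integer $K\ge32$ set
$$
\|M\|_{\mathfrak A}=\inf\sum_\omega4^{|\omega|}\sup|f_\omega|,
$$
$$
\|M\|_{\mathfrak A_K}=\inf\sum_\omega8^{|\omega|}\Big(\sup|f_\omega|+K\sup_l|f_\omega(l+1)-f_\omega(l)|\Big).
$$
The infima run over all representations of $M$. The coefficients are $(d+1)\times(d+1)$ matrices for $\mathfrak A$ and scalars for $\mathfrak A_K$.

Both coefficient norms are submultiplicative and translation invariant, so $\mathfrak A_K\subset\mathfrak A$ are Banach algebras. In each, the norm of $M$ is the sum of the norms of its components of fixed shift. We call the component of shift zero *diagonal*. Elements of $\mathfrak A$ preserve $C^\infty$, because conjugating a word by $N^j$ costs only a power of its length.

Fix cutoffs $\chi,\tilde\chi:\mathbb Z\to[0,1]$ with increments at most $C/K$, such that:

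- $\chi=1$ on $[K/4,3K]$, and $\chi$ is supported in $[K/8,4K]$;
- $\tilde\chi=1$ on $[K/8,4K]$, and $\tilde\chi$ is supported in $[K/16,5K]$.

**Lemma 3.** *(a) If $\sigma=\sigma(d)$ is large enough, then for each $v\in X$ there are operators $V^0,V^1$ such that*
$$B(v,w)+B(w,v)=(V^0+V^1)w\quad\text{for smooth }w=\mathbb Pw,$$
$$\|N^{-1}V^0\|_{\mathfrak A}+\|K^{-1}\chi V^0\|_{\mathfrak A_K}+\|V^1\|_{\mathfrak A}\le\|v\|_X .$$

*(b) For $M\in\mathfrak A_K$ we have $\|N^{-1}MN\|_{\mathfrak A}\le C\|M\|_{\mathfrak A_K}$. If also $M=\tilde\chi M$, then $K\|[g,M]\|_{\mathfrak A}\le C\|M\|_{\mathfrak A_K}$ for every letter $g$.*

*Proof.* The constants in this proof depend only on $d$.

(a) By linearity it suffices to bound the three norms by $C^k\|v\|_2$ for $v\in E_k$. Take
$$V^0=-v\cdot\nabla,\qquad V^1=-[\mathbb P,v\cdot\nabla]-\mathbb P\,(\partial_jv_i)_{ij}.$$
Since $v$ is tangent, $v\cdot\nabla=\sum_{i,j}x_iv_jL_{ij}$, where $L_{ij}=x_i\partial_j-x_j\partial_i$. By (A.1) and (A.5),
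$$V^0=\sum_{|\omega|=k+3}c_\omega\,\omega N,\qquad\sum|c_\omega|\le C^k\|v\|_2,$$
with scalars $c_\omega$. The first two bounds follow from $\omega N=(N-2s)\omega$.

By (A.2) and (A.3), both $\mathbb P$ and $[\mathbb P,g]N$ lie in $\mathfrak A$. The Leibniz rule then gives $\|[\mathbb P,\omega]N\|_{\mathfrak A}\le C(1+|\omega|)^24^{|\omega|}$. This bounds the first term of $V^1$, and (A.5) bounds the second.

(b) The first claim follows from $N^{-1}\omega N=(1-2s/N)\omega$. For the second, multiply a representation of $M$ by $\tilde\chi$, so that its coefficients vanish for $l<K/16$. We have
$$[g,f\omega]=\big(f(l\mp1)-f(l)\big)g\omega+f[g,\omega].$$
Expand $[g,\omega]$ into $|\omega|$ terms, each containing one commutator of letters, and move the factor $N^{-1}$ to the left. Where $l\ge K/16$ and the term is nonzero, this factor is at most $C(1+|\omega|)/K$. The claim follows because $(1+|\omega|)^24^{|\omega|}\le C8^{|\omega|}$. $\square$

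A *series* will mean $M=\sum_{\nu\in\Sigma_0}M_\nu e^{-\nu t}$. Any norm of a series is the sum of the norms of its coefficients, and $M'$ is its termwise time derivative.

**Lemma 4.** *There is $\varepsilon_0>0$, independent of $K$, with the following property. Let $h=\tilde\chi h$ be a diagonal series without constant term, with $\|h\|_{\mathfrak A_K}\le\varepsilon_0$. Let $G$ be the series with $G_0=1$ and $G'=KhG$, and put $\alpha(M)=G^{-1}MG$. Then*
$$\|G^{\pm1}\|_2\le e^K,\qquad\|\alpha(f\omega)\|_2\le2^{|\omega|}\sup|f| .$$
*In particular $\|\alpha(M)\|_2\le\|M\|_{\mathfrak A}$ for every series $M$.*

*Proof.* A product of $j$ factors $h$ has exponents at least $jr$. Iterated integration therefore gives $\|G^{\pm1}\|_2\le\exp(K\varepsilon_0/r)$, and we take $\varepsilon_0\le r$.

The coefficients of $G$ are diagonal and act in the same way on each component of $\mathbb C^{d+1}$. So the homomorphism $\alpha$ fixes every matrix function $f(l)$. It remains to show that $\|\alpha(g)\|_2\le2$ for letters $g$.

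Let $\|\cdot\|_{\le\rho}$ be the submultiplicative seminorm that counts only the exponents $\nu\le\rho$. Suppose that $\|\alpha(g)\|_{\le\rho}\le2$ for all letters, as is true for $\rho=0$. Then $\|\alpha(M)\|_{\le\rho}\le\|M\|_{\mathfrak A}$ for all $M\in\mathfrak A$. Now
$$\alpha(g)'=\alpha(K[g,h]),$$
and every exponent of $h$ is at least $r$. Lemma 3(b) gives $\|\alpha(g)\|_{\le\rho+r}\le1+C\varepsilon_0/r$, which is at most $2$ for small $\varepsilon_0$. Induction on $\rho$ finishes the proof. $\square$

### 2.3 The linearized equation

Call a finite set $S\subset\mathbb R$ *convex* if $p,\,p+\nu+\nu'\in S$ with $\nu,\nu'\in\Sigma_0$ implies $p+\nu\in S$.

**Lemma 5.** *Fix $b>0$. There are $\varepsilon>0$, $K_0$ and $C$, depending on $d,r,b$, such that the following holds for $K\ge K_0$. Let $v_\nu\in X$, $\nu\in\Sigma$, satisfy*
$$\sum_\nu e^{\nu/\sqrt K}\|v_\nu\|_X\le\varepsilon,$$
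*and put $V_\nu=B(v_\nu,\cdot)+B(\cdot,v_\nu)$. Let $S\subset[\Lambda_K/2,2\Lambda_K]$ be convex and at distance at least $K^{-b}$ from the eigenvalues. If $w_p\in X$ and $F_p\in Y$ satisfy*
$$
(A-p)w_p=F_p+\sum_{\nu:\,p-\nu\in S}V_\nu w_{p-\nu}\qquad(p\in S),\tag{5}
$$
*then $\sum_p\|w_p\|_X\le K^{CK}\sum_p\|F_p\|_Y$.*

*Proof.* Let series act on families indexed by $S$ through the truncated convolution in (5), and let $\mathcal L$ act as $A-p$. Convexity makes this action multiplicative, and $[\mathcal L,M]=M'+[A,M]$. With the series $V^0,V^1$ given by Lemma 3, equation (5) reads $(\mathcal L-V^0-V^1)w=F$. All the identities below are applied to smooth fields.

*Averaging.* In this step we give series the norm $\sum_\nu e^{\nu/\sqrt K}\|M_\nu\|_{\mathfrak A_K}$. Then $\mathcal V=K^{-1}\chi V^0$ has norm at most $\varepsilon$.

Let $\mathcal T$ discard the exponents $\nu>K/32$. Let $\Gamma$ discard these exponents and the diagonal part, and multiply the component with shift $s\ne0$ and exponent $\nu$ on the left by
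$$
\frac{K\tilde\chi(l)}{s\,\big(l+1+\max(l-s,0)\big)-\nu}.
$$
On the support of $\tilde\chi$, the denominator has modulus at least $|s|K/32$ and increments at most $2|s|$. Hence $\Gamma$ is bounded uniformly in $K$. On every nonzero block we have $l\ge s$, and the denominator equals $\lambda_l-\lambda_{l-s}-\nu$.

For small $\varepsilon$, the contraction principle solves
$$
h=\mathcal T\operatorname{diag}\big(\mathcal V(1+Z)\big),\qquad Z=\Gamma\big(\mathcal V(1+Z)-Zh\big)
$$
with $h$ and $Z$ of norm at most $C\varepsilon$. Iterating from zero shows that they have no constant term and that their ranges lie in the degrees $[K/8,4K]$, where $\tilde\chi=1$.

Put $P=1+Z$, so that $P$ and $P^{-1}$ have norm at most $2$. Since $Zh$ has no diagonal part,
$$P'+[A,P]=K\,\mathcal T(\mathcal VP-Ph).$$
It follows that $P^{-1}(\mathcal L-V^0-V^1)P=\mathcal L-Kh-R$, where $R=R_1+R_2+R_3$ and
$$
R_1=KP^{-1}(1-\mathcal T)(\mathcal VP-Ph),\quad R_2=P^{-1}(1-\chi)V^0P,\quad R_3=P^{-1}V^1P .
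$$

*Removing the diagonal part.* We return to unweighted norms. Take $G$ and $\alpha$ from Lemma 4, and write $w=PG\tilde w$ and $F=PG\tilde F$. Then
$$\mathcal L\tilde w=\alpha(R)\tilde w+\tilde F.\tag{6}$$
Let $J$ project onto the degrees $[K/2,2K]$, and put $D=J+N^{-1}(1-J)$. We claim that
$$\|D\alpha(R)\|_2\le C\varepsilon\quad\text{for large }K.\tag{7}$$

By Lemma 4, $\|\alpha(R_3)\|_2\le C\varepsilon$. The weight used in the averaging step gives $\|\alpha(R_1)\|_2\le CKe^{-\sqrt K/32}$. Finally,
$$
N^{-1}\alpha(R_2)=\alpha(N^{-1}P^{-1}N)\,(1-\chi)\,\alpha(N^{-1}V^0P)
$$
has norm at most $C\varepsilon$ by Lemmas 3 and 4. When $J$ is applied on the left, only words of length at least $K/4$ contribute to the first factor, because $\alpha$ preserves shifts. Comparing the weights $2^{|\omega|}$ and $4^{|\omega|}$ gives $\|J\alpha(R_2)\|_2\le CK2^{-K/4}$. This proves (7).

*Counting small divisors.* Outside the degrees $[K/2,2K]$ we have $N/|\lambda_l-p|\le C/K$ for $p\in S$. So for large $K$, the operator $(A-p)^{-1}D^{-1}$ has norm at most $2/r$, unless $|p-\lambda_l|<r/2$ for some $1\le l\le2K$. In that exceptional case its norm is at most $K^b$.

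Iterating (6) expresses $\tilde w$ as a finite sum over chains $p_0<\dots<p_j$ in $S$. The steps of a chain are at least $r$, since $R$ has no constant term. A chain therefore has at most $2K$ exceptional points. By (7),
$$
\sum_p\|\tilde w_p\|_2\le K^{CK}\sum_{j\ge0}(C\varepsilon)^j\sum_p\|\tilde F_p\|_2 .
$$
For small $\varepsilon$, the bounds on $P^{\pm1}$ and $G^{\pm1}$ now give $\sum\|w_p\|_2\le K^{CK}\sum\|F_p\|_2$.

*Returning to $X$.* On the degrees $l\le2K$, the $X$ norm is at most $C^K$ times the $L^2$ norm. By (5) and (3), the degrees $l>2K$ contribute at most
$$\frac CK\Big(\sum_p\|F_p\|_Y+\varepsilon\sum_p\|w_p\|_X\Big)$$
to $\sum_p\|w_p\|_X$. The last term is absorbed on the left. $\square$

### 2.4 Convergence for Diophantine drag

**Theorem 6.** *Let $d\ge2$ and let $r>0$ be Diophantine.*

*(i) There is $T_0$ such that $\sum_\mu\|U_\mu(\xi)\|_Xe^{-\mu T_0}\le1$ whenever $\sup_l\|\xi_l\|_2\le1$.*

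*(ii) Every point of $Q$ has a neighborhood $O$ and a time $T$ such that*
$$
\Phi^tu_0=\sum_{\mu\in\Sigma}U_\mu(\psi(u_0))\,e^{-\mu t}\qquad(u_0\in O,\ t\ge T).
$$
*The series converges absolutely and uniformly in $X$, and hence in every Sobolev space. Moreover $\|\psi_l(u_0)\|_2\le e^{T\lambda_l}$ for all $l$.*

*Remark.* The proof passes from the exponents below $K^2$ to those below a fixed multiple of $K^2$. Estimating term by term loses a factor $e^{CK}$ at each of about $K$ eigenvalues, which would cost a fixed delay in time at every step. Lemma 5 loses only $K^{CK}$ in total, so the delays are summable.

*Proof.* In (ii) we may flow forward and assume $u_0\in\mathcal D$. We then write $u$ for the solution and $\xi=\psi(u_0)$. We treat (i) and (ii) together.

By the Diophantine condition there is $b$ such that, for large $K$,
$$|mr-n|\ge K^{-b}\qquad(n\in\mathbb Z,\ 1\le m\le4\Lambda_K/r).\tag{8}$$
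Take $\varepsilon<1$ small and then $K_0$ large, as in Lemma 5. Set
$$K_{j+1}=\lfloor5K_j/4\rfloor,\qquad t_{j+1}=t_j+2K_j^{-1/2}.$$
Then $t_\infty=\lim t_j$ is finite, and we may assume $\sum_je^{-K_j}\le\varepsilon/2$. We prove by induction that
$$
\sum_{\mu<\Lambda_{K_j}}\|U_\mu\|_Xe^{-\mu t_j}\le\frac\varepsilon2+\sum_{i<j}e^{-K_i}.\tag{9}
$$
For $j=0$ the sum is finite, so (9) holds for a large $t_0\ge 0$, uniformly in the data. In case (ii), Lemma 2(a) lets us also require $\|u(t_0+\cdot)\|_{\mathcal X_0}\le\varepsilon$.

Assume (9) for $j$. Write $K=K_j$, $\Lambda=\Lambda_K$ and $\Lambda'=\Lambda_{K_{j+1}}\le7\Lambda/4$. Move the time origin to $t_j+K^{-1/2}$, rescaling the $U_\mu$ and $\xi_l$ accordingly. Then $v=\sum_{\mu<\Lambda}U_\mu e^{-\mu t}$ satisfies the hypothesis of Lemma 5. We first show that
$$\|\xi_l\|_2\le K^{CK}\qquad(\Lambda<\lambda_l<\Lambda').\tag{10}$$
This is immediate in case (i). The next two steps prove it in case (ii).

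*The remainder.* By Lemma 2, $w=u-v$ lies in $\mathcal X_\Lambda$. Let $f=\sum_\mu f_\mu e^{-\mu t}$ be the part of $B(v,v)$ with exponents at least $\Lambda$. By (2),
$$\mathcal Lw=f+B(u,w)+B(w,v).$$
The coefficients $a_l$ in (4) vanish because $w\in\mathcal X_\Lambda$. Thus $\|w\|_{\mathcal X_\Lambda}\le2\varepsilon+C\varepsilon^2+C\varepsilon\|w\|_{\mathcal X_\Lambda}$, and so
$$\|w\|_{\mathcal X_\Lambda}\le1.\tag{11}$$

*The eigenfunctions.* Let $\hat w(p)=\int_0^\infty e^{pt}w(t)\,dt$. By (11), $\|\hat w(p)\|_X\le1$ for real $p\le\Lambda/2$. By Lemma 2(b), $\hat w$ continues meromorphically to $\mathbb C$. Its poles lie at the points $\mu\ge\Lambda$ of $\Sigma$, with principal parts $U_\mu/(\mu-p)$.

Transforming the equation for $w$ gives, for $\operatorname{Re}p<2\Lambda$,
$$
(A-p)\hat w(p)=g(p)+\sum_\nu V_\nu\hat w(p-\nu),\tag{12}
$$
where
$$g(p)=w(0)+\sum_\mu\frac{f_\mu}{\mu-p}+\int_0^\infty e^{pt}B(w,w)\,dt .$$

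Fix $\lambda_l\in(\Lambda,\Lambda')$, and let $S=(\lambda_l-\Sigma)\cap[\Lambda/2,2\Lambda]$. This set is convex and has at most $CK^4$ points. It is disjoint from $\Sigma$, since $\lambda_l$ has order one. By (8) it is at distance at least $K^{-b}$ from the eigenvalues.

The exponents of $f$ have order at least two. So (8) and (11) give $\|g(p)\|_Y\le K^C$ on $S\cup\{\lambda_l\}$. Treat the terms of (12) with $p-\nu<\Lambda/2$ as forcing. Lemma 5 then yields
$$\sum_{p\in S}\|\hat w(p)\|_X\le K^{CK}.$$
Now apply $\Pi_l$ to (12) and let $p\to\lambda_l$:
$$\xi_l=\Pi_l\Big(g(\lambda_l)+\sum_\nu V_\nu\hat w(\lambda_l-\nu)\Big).$$
This proves (10).

*The modes.* Let $S$ now consist of the elements of $\Sigma\cap[\Lambda,\Lambda')$ of order at least two. It is convex, and (8) separates it from the eigenvalues.

For $p\in S$, at most one exponent in each term of (2) is $\Lambda$ or larger, because $p<2\Lambda$. Hence $(U_p)_{p\in S}$ solves (5), with forcing made of coefficients of $B(v,v)$ and of the terms $V_\nu\xi_l$ with $\Lambda<\lambda_l<\Lambda'$. By (10) and Lemma 5,
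$$\sum_{\Lambda\le\mu<\Lambda'}\|U_\mu\|_X\le K^{CK}.$$
Advance time by a further $K^{-1/2}$. This reduces the bound to $K^{CK}e^{-\Lambda/\sqrt K}$, which is at most $e^{-K}$ when $K_0$ is large. So (9) holds for $j+1$.

*Conclusion.* We obtain $\sum_\mu\|U_\mu\|_Xe^{-\mu t_\infty}\le\varepsilon$. This proves (i), together with the convergence and the bound on $\psi_l$ in (ii). The proof of (11) applies with origin $t_\infty$ for every $j$, and gives
$$
\Big\|u(t)-\sum_{\mu<\Lambda_{K_j}}U_\mu e^{-\mu t}\Big\|_X\le e^{-\Lambda_{K_j}(t-t_\infty)}\qquad(t\ge t_\infty).
$$
So the series sums to $u(t)$ for $t\ge t_\infty+1$. $\square$

### 2.5 Divergence for generic drag

**Theorem 7.** *Let $d=2$. There is a residual set of irrational $r>0$ with the following property. For a residual set of $u_0\in H$,*
$$\sup_{\mu\in\Sigma}\|U_\mu(\psi(u_0))\|_2\,e^{-\mu t}=\infty\qquad\text{for every }t\in\mathbb R.$$

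*Proof.* *A dense set of poles.* Let $q\ge5$ be prime, let $j<q/2$ be a positive odd integer, and put $r_0=2q/j-4$. These numbers are dense in $(0,\infty)$. Put $n=q-1$ and $\mu=\lambda_n+j\lambda_2$. We show that a coefficient of the polynomial $U_\mu$ has a pole at $r=r_0$.

Describe fields by their vorticity $\zeta$. The nonlinearity is then, up to sign, the Poisson bracket $\{\Delta^{-1}\zeta,\zeta\}$. Take
$$\xi_2=a\,(x_3^2-\tfrac13),\qquad\xi_n=a'P_n^n(x_3)e^{in\phi},$$
where $P_l^n$ is the associated Legendre function, and let all other $\xi_l$ vanish. The mode $\xi_2$ has no self-interaction. So the coefficient $\zeta_k$ of $a^ka'$ in the formal solution satisfies
$$(A-\lambda_n-k\lambda_2)\zeta_k=c\,x_3\big(\tfrac16+\Delta^{-1}\big)\zeta_{k-1},$$
with $c\ne0$ independent of $r$. Recall that
$$(2l+1)x_3P^n_l=(l-n+1)P^n_{l+1}+(l+n)P^n_{l-1},\qquad P^n_{n-1}=0.$$

The degree $n+1$ part of $\zeta_j$ is therefore a sum over nearest-neighbor walks of $j$ steps in $s=l-n\ge0$, from $s=0$ to $s=1$. At $r_0$, the divisor after $k$ steps is
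$$s(2q+s-1)-2qk/j .$$
The last divisor vanishes. We omit it and the factor $c^j$, and compare the $q$-adic valuations of the remaining rational weights. Note that $2s-1\le j<q$ along every walk.

- For $0<k<j$, the divisor has valuation $1$ if $s\le1$, and valuation $0$ otherwise.
- The factor $\frac16-\frac1{l(l+1)}$ has valuation $-1$ if $s\le1$, and nonnegative valuation otherwise.
- The Legendre coefficients have nonnegative valuation. Those for the steps $0\to1$ and $1\to0$ have valuation $0$.

The walk $0,1,0,\dots,1$ thus has strictly smaller valuation than every other walk. The sum is nonzero, which proves that $r_0$ is a pole.

*Growth on every open set.* Let $\Psi_r=U_\mu\circ\psi$. It takes values in a fixed finite-dimensional space and satisfies $\Psi_r\circ\Phi_r^t=e^{-\mu t}\Psi_r$. Its leading Taylor term at $0$ is $U_\mu$. By Cauchy's estimates, $M_r=\sup_{\mathcal D}\|\Psi_r\|_2$ tends to infinity as $r\to r_0$ through irrationals. We claim that the same holds for $\sup_O\|\Psi_r\|_2$, for every nonempty open $O\subset H$.

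Suppose instead that this supremum stays bounded along a sequence $r\to r_0$. By Montel's theorem on the separable space $X_*$, a subsequence of $\Psi_r/M_r$ converges to a holomorphic map $\Psi$, uniformly on compact subsets of $\mathcal D$.

For a fixed large $t$, Lemma 2(a) places all the sets $\Phi_r^t\mathcal D$ in one compact subset of $\mathcal D$. On that subset the supremum of $\|\Psi_r\|_2/M_r$ is at least $e^{-\mu t}$. Hence $\Psi\not\equiv0$.

On $H=Q$ the same subsequence converges pointwise. The limit is locally $e^{\mu(r_0)t}\,\Psi\circ\Phi_{r_0}^t$ with $t$ large, so it is analytic. It vanishes on $O$, and therefore on all of $H$. Then $\Psi$ vanishes on the real points of $\mathcal D$, so $\Psi\equiv0$. This contradiction proves the claim.

*Baire's theorem.* Fix a countable base of nonempty open sets $O\subset H$. For each $O$ and each integer $k\ge1$, the claim gives an open dense set of $r$ whose irrational points satisfy
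$$\|U_\mu(\psi(u_0))\|_2>ke^{k\mu}\quad\text{for some }\mu\in\Sigma\text{ and some }u_0\in O.$$
Let $r$ be an irrational number in all these sets. For each $k$, the $u_0$ satisfying this inequality for some $\mu$ form an open dense subset of $H$. The intersection over $k$ is the required residual set. $\square$

## 3. Implications for Koopman eigenfunctions

In this section $d\ge2$ and $r>0$ is Diophantine.

### 3.1 Exact linearization

A *germ* is a solution in $H$ on some interval $(T,\infty)$ that tends to zero. Two germs are identified if they agree for large $t$. For a germ $u$ of (1), the quantity $\xi_l=e^{\lambda_lt}\psi_l(u(t))$ does not depend on $t$.

**Corollary 8.** *The map $u\mapsto\sum_l\xi_le^{-\lambda_lt}$ is a bijection from the germs of (1) onto the germs of $\partial_tz+Az=0$. It commutes with time translation, and its inverse is $\xi\mapsto\sum_\mu U_\mu(\xi)e^{-\mu t}$.*

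*Proof.* Linear germs correspond exactly to the real sequences satisfying $\|\xi_l\|_2\le e^{a\lambda_l}$ for some $a$. Theorem 6(ii) shows that the map is well defined and injective.

Given such a sequence, apply Theorem 6(i) to $e^{-aA}\xi$. Since $U_\mu(e^{-aA}\xi)=e^{-a\mu}U_\mu(\xi)$, the formal solution converges for $t>T_0+a$. By (2) its sum solves (1). By uniqueness of asymptotic expansions, its data are $\xi$. $\square$

**Corollary 9.** *Let $E$ be the real part of a finite sum of the spaces $E_l$. Near $0$, the map $W=\sum_\mu U_\mu$ is an analytic embedding of $E$ in $H$, tangent to the inclusion, with $\Phi^t\circ W=W\circ e^{-tA}$. The $\psi_l$ belonging to all other eigenspaces vanish on its image.*

*Proof.* By Theorem 6(i), the series of polynomials converges uniformly on a complex neighborhood of $0$. Its linear part is the inclusion. The remaining claims follow as in Corollary 8. $\square$

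In particular, (1) has slow invariant manifolds of arbitrarily large dimension that are analytic at the equilibrium.

### 3.2 Classification of smooth eigenfunctions

The following is the counterpart of the finite-dimensional classification of Kvalheim and Revzen (2021).

**Corollary 10.** *Every $C^\infty$ Koopman eigenfunction $\varphi:Q\to\mathbb C$ has eigenvalue $-\mu$ for some $\mu\in\Sigma_0$, and is a polynomial in finitely many principal eigenfunctions.*

*Proof.* Let $\kappa$ be the eigenvalue and take $\Lambda>|\kappa|$. Substituting the expansion of $\Phi^tu_0$ into Taylor's formula for $\varphi$ at $0$ gives
$$e^{\kappa t}\varphi(u_0)=\sum_{\mu\in\Sigma_0,\ \mu<\Lambda}\varphi_\mu(\psi(u_0))e^{-\mu t}+O(e^{-\Lambda t}),$$
where the $\varphi_\mu$ are polynomials independent of $u_0$. Comparing exponents gives $\kappa=-\mu$ and $\varphi=\varphi_\mu\circ\psi$ for one $\mu$. $\square$

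This classification uses only the asymptotic expansion. Theorem 6 adds that these eigenfunctions reconstruct the flow exactly at large times.

## Appendix A. Some background on spherical harmonics

We identify a spherical harmonic $f$ of degree $l$ with its homogeneous harmonic extension. With $N=2l+d-1$,
$$x_i^-f=N^{-1}\partial_if,\qquad x_i^+f=x_if-N^{-1}|x|^2\partial_if .$$
The operators $x_i^+$ and $x_i^-$ are mutually adjoint and have norm at most one. The formulas give
$$Nx_i^+x_j^-f=x_i\partial_jf-(N-2)^{-1}|x|^2\partial_i\partial_jf,$$
where the last term is absent if $l\le1$. Hence
$$L_{ij}=(x_i^+x_j^--x_j^+x_i^-)N.\tag{A.1}$$
Differentiating $x_j^+f$ gives $(N+2)x_i^-x_j^+=\delta_{ij}+Nx_j^+x_i^--2x_i^+x_j^-$. Together with $[x_i,x_j]=0$, this yields
$$[x_i^+,x_j^+]=[x_i^-,x_j^-]=0,\qquad N[x_i^-,x_j^+]=\delta_{ij}-2x_i^+x_j^--2x_i^-x_j^+.\tag{A.2}$$

The kernel of $\mathbb P$ is spanned by the normal fields $xf$ and the spherical gradients $\nabla f-lxf$. Equivalently, it is spanned by the fields $(x_i^+f)_i$ and $(x_i^-f)_i$. These two families are orthogonal, because $\sum_ix_i^-x_i^-=0$. In degree $l$ we have $\sum_ix_i^+x_i^-=l/N$ and $\sum_ix_i^-x_i^+=(l+d-1)/N$. Therefore
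$$\mathbb P_{ij}=\delta_{ij}-\frac{2l+d-3}{l+d-2}\,x_i^+x_j^--\frac{2l+d+1}{l+1}\,x_i^-x_j^+,\tag{A.3}$$
where the middle term is absent for $l=0$. Both coefficients are bounded and have increments $O(1/N)$.

The Hodge Laplacian acts on $E_l$ as $(l+1)(l+d-2)$ (Ikeda and Taniguchi, 1978). Subtracting twice the Ricci curvature gives the eigenvalue $(l-1)(l+d)$ used in (1).

A harmonic $f$ of degree $k\ge1$ satisfies $\|f\|_\infty\le Ck^{(d-1)/2}\|f\|_2$ and $\|\partial_jf\|_2\le Ck\|f\|_2$. For $f\in E_k$ and $g\in E_l$, the field $f\cdot\nabla g=\sum_jf_j\partial_jg$ has components in at most $\min(k,l)+1$ degrees. These degrees depend only on $k,l$ and are at most $k+l$. Consequently
$$\sum_jj^{d-1}\sup_{\|f\|_2=\|g\|_2=1}\|\Pi_jB(f,g)\|_2\le C(k+l)^{d-1}\,l\,\min(k,l)^{(d+1)/2}\le Ck^dl^d.\tag{A.4}$$
Since $j\le k+l$, the weights $\sigma^j$ and $e^{\theta jt}$ can be inserted at no cost.

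Finally, a homogeneous polynomial of degree $k$ is bounded on $[-1,1]^{d+1}$ by $(d+1)^{k/2}$ times its supremum on the sphere. Expanding in Chebyshev polynomials in each variable shows that a harmonic $f=\sum_\beta c_\beta x^\beta$ of degree $k\ge1$ satisfies
$$\sum_\beta|c_\beta|\le C^k\|f\|_2.\tag{A.5}$$
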